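\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{The Neural Jacobian Conjecture for Gaussian Input Weights and Generic Output Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neural Jacobian Conjecture of Chen and Jiang asserts that a network $F(x)=A\sigma(Bx+c)$ from $\R^n$ to itself, with $N$ sigmoid units and everywhere positive Jacobian determinant, is injective. They proved it for $N\le n+1$. We treat arbitrary widths when the input matrix $B$ is Gaussian. For all $N\ge n\ge3$, with probability $1-O(N^{-\gamma})$ uniformly in $n$, the conjecture holds simultaneously for all biases and all output matrices $A$ whose maximal minors are nonzero. Here $\gamma>0$ is absolute. On the same event, if $n\ge4$, such a network has positive Jacobian exactly when corresponding minors of $A$ and $B$ have equal signs, and it is then a diffeomorphism onto the interior of a zonotope. The restrictions on $n$ and $A$ are necessary. As $N\to\infty$, the statement fails with probability tending to one for $n=2$, and it does so in every fixed dimension $n\ge3$ if minors of $A$ may vanish.
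\end{abstract}

\section{Local and Global Invertibility of Typical Networks}

Chen and Jiang \cite{CJ} asked whether the ridge structure of a one-hidden-layer sigmoid network turns local invertibility into global invertibility. They called the affirmative statement the \emph{Neural Jacobian Conjecture} (NJC). Their proofs need the output matrix to have a kernel of dimension at most one, and they left all widths $N\ge n+2$ open.

We show that for $n\ge3$ this rigidity is present in typical networks, however wide. The input weights are drawn once at random. The output weights and biases may then be chosen with full knowledge of them, provided the output weights are in general position. The argument has four parts.

\begin{itemize}[leftmargin=2em]
\item \textbf{Signs at infinity.} Far along a generic ray, one term dominates the Jacobian determinant. This fixes the signs of certain minors of $A$, in general only a sparse family.
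\item \textbf{Projective rigidity.} For $3\le n\le\log^2N$, these signs force each output weight to point almost exactly along its input weight, after one linear change of coordinates.
\item \textbf{Exact signs.} The approximation is accurate enough to give injectivity. An extremal argument carries the conclusion to all larger dimensions.
\item \textbf{Limits.} An explicit construction shows that the unrestricted NJC is false, and that a random first layer does not rescue it in the plane.
\end{itemize}

\paragraph{Earlier work.}
For sums of exponentials, Craciun, Garc\'ia-Puente and Sottile \cite{CGS} showed that nonsingularity and injectivity are both equivalent to a sign condition on minors, when they are required for \emph{all} positive rescalings of the terms. M\"uller, Hofbauer and Regensburger \cite{MHR} characterized bijectivity of such families. Lemma~\ref{lem:inj}(a) is the sigmoid analogue of their Corollary~15. Our hypothesis concerns a single map, so the sign condition has to be derived.

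The closest rigidity results that we know concern order types. Goaoc et al.\ \cite[Theorem 4]{GHJSV} proved projective rigidity for limits of planar order types. Goaoc and Padrol \cite{GP} proved approximate rigidity using specially constructed extensions. Both assume agreement of all orientations. We also borrow C\'ordoba's second-moment estimate for thin strips \cite{Co}, the isotropic position used by Forster \cite{Fo}, and an extremal choice in the style of Shannon's work on simplicial cells \cite{Sh}.

\section{The Conjecture for a Random First Layer}

\subsection{Function class and notation}

Let $\sigma(t)=1/(1+e^{-t})$ and
\[
F(x)=A\sigma(Bx+c)=\sum_{j=1}^Na_j\,\sigma(b_j\cdot x+c_j),\qquad a_j,b_j\in\R^n .
\]
The indices $j$ are called \emph{units}. A \emph{basis} is a set $I$ of $n$ units, and $[a_I]$, $[b_I]$ are the corresponding determinants, taken in the same order. We write $I-i+l$ for $(I\setminus\{i\})\cup\{l\}$. We put $\hat v=v/|v|$, and $\angle(v,w)\in[0,\pi/2]$ is the angle between the \emph{lines} spanned by $v$ and $w$.

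\begin{definition}
A matrix is in \emph{general position} if all its maximal minors are nonzero. A basis $I$ is \emph{coherent} if $[a_I][b_I]>0$. The matrix $B$ is \emph{Gaussian} if its entries are independent standard normal variables.
\end{definition}

\subsection{Main results}

\begin{theorem}\label{thm:main}
There are absolute constants $C,\gamma>0$ with the following property. Let $N\ge n\ge3$ and let $B$ be Gaussian. With probability at least $1-CN^{-\gamma}$, the following hold for every $A$ in general position and every $c\in\R^N$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\det DF>0$ on $\R^n$, then $F$ is injective.
\item If $n\ge4$, these conditions are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\det DF>0$ on $\R^n$;
\item $\det DF>0$ outside a compact set;
\item every basis is coherent;
\item $F$ is an orientation-preserving diffeomorphism onto the interior of the zonotope $A[0,1]^N$.
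\end{enumerate}
\end{enumerate}
\end{theorem}

The matrices satisfying (iii) form an open set containing $B^T$.

\begin{theorem}\label{thm:fail}
Fix $n\ge2$ and let $B$ be Gaussian. With probability tending to one as $N\to\infty$, there is a matrix $A$ for which $A\sigma(Bx)$ has everywhere positive Jacobian determinant and is not injective. If $n=2$, then $A$ can be taken in general position.
\end{theorem}

\subsection{A combinatorial reformulation}

\begin{definition}
A basis $I$ is \emph{exposed} if $\max_{i\in I}|b_i\cdot x|<\min_{l\notin I}|b_l\cdot x|$ for some $x\ne0$. The pair $(A,B)$ is \emph{admissible} if both matrices are in general position and every exposed basis is coherent.
\end{definition}

\begin{lemma}\label{lem:adm}
If $A,B$ are in general position and $\det DF>0$ outside a compact set, then $(A,B)$ is admissible.
\end{lemma}

\begin{proof}
The Cauchy--Binet formula gives
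\begin{equation}\label{eq:CB}
\det DF(x)=\sum_I[a_I][b_I]\prod_{i\in I}\sigma'(b_i\cdot x+c_i),
\qquad \tfrac14e^{-|t|}\le\sigma'(t)\le e^{-|t|}.
\end{equation}
If $x$ exposes $I$, then the term of $I$ dominates at $tx$ as $t\to\infty$.
\end{proof}

The \emph{contraction} by a set $X$ of fewer than $n$ units projects the other $a_j$ onto $\{a_i:i\in X\}^\perp$ and the other $b_j$ onto $\{b_i:i\in X\}^\perp$. We orient these spaces so that $I$ is coherent in the contraction exactly when $X\cup I$ is coherent. A vector exposing $I$ in the contraction exposes $X\cup I$, so contraction preserves admissibility. For fixed $X$, the contraction of a Gaussian matrix is Gaussian.

\begin{lemma}\label{lem:inj}
\textup{(a)} If every basis is coherent, then $F$ is an orientation-preserving diffeomorphism onto the interior of $Z=A[0,1]^N$.

\textup{(b)} If $n\ge2$, $\det DF>0$ everywhere, and all bases containing some unit $e$ are coherent, then $F$ is injective.
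\end{lemma}

\begin{proof}
(a) Both $DF(x)$ and a matrix taking $x-y$ to $F(x)-F(y)$ have the form $A\diag(w)B$ with all $w_j>0$. Such matrices have positive determinant. So $F$ is an injective local diffeomorphism into the interior of $Z$.

Suppose that $|x_k|\to\infty$ and $\hat x_k\to v$. The vectors $v'$ with $\sgn(b_j\cdot v')\in\{0,\sgn(b_j\cdot v)\}$ for all $j$ form a nonzero pointed cone. Take $v'$ on an extreme ray. It is orthogonal to $n-1$ of the $b_j$. By coherence, a normal $\xi$ to the corresponding $a_j$ satisfies $\sgn(\xi\cdot a_j)=\sgn(b_j\cdot v')$ for all $j$. Thus $\xi\cdot F(x_k)\to\max_{z\in Z}\xi\cdot z$. The image of $F$ is therefore closed in the interior of $Z$, and so equals it.

(b) Let $\pi$ be the projection onto $a_e^\perp$. Apply (a) to the contraction by $e$. It shows that $\pi F$ maps each hyperplane $b_e\cdot x=t$ diffeomorphically onto one and the same set. Each nonempty fiber of $\pi F$ is therefore a smooth curve parametrized by $t\in\R$. The map $F$ immerses this curve in a line, so it is injective there.
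\end{proof}

\begin{lemma}[Lifting]\label{lem:lift}
Let $(A,B)$ be admissible. Assume that no $b_l$ lies in the convex hull of the $\pm b_j$ with $j\ne l$, and that no $x$ has $|b_j\cdot x|=1$ for $n+1$ units. If all bases containing a unit $e$ are coherent, then all bases are coherent.
\end{lemma}

\begin{proof}
Otherwise choose an incoherent $I$ maximizing
\[
\rho(I)=\max\{b_e\cdot x:\ |b_i\cdot x|\le1\text{ for }i\in I\}.
\]
After negating some pairs $(a_i,b_i)$, we have $b_e=\sum_Iy_ib_i$ with all $y_i>0$. The maximizer $x$ has $b_i\cdot x=1$ on $I$, and $b_e\cdot x=\sum y_i>1$. Since $I$ is not exposed, some $l\notin I+e$ has $|b_l\cdot x|<1$. For every $i\in I$, the point $x$ is feasible for $I-i+l$ but is not a vertex of its feasible region. So $\rho(I-i+l)>\rho(I)$, and $I-i+l$ is coherent.

Write $b_l=\sum\mu_ib_i$, $a_l=\sum\mu_i'a_i$ and $a_e=\sum y_i'a_i$. Coherence of $I-i+l$ and $I-i+e$ gives $\mu_i\mu_i'<0$ and $y_i'<0$. Since $\sum|\mu_i|>1>|\sum\mu_i|$, there are $i,k$ with $\mu_i>0>\mu_k$. Then $\mu_iy_k-\mu_ky_i$ and $\mu_i'y_k'-\mu_k'y_i'$ are both positive. So $I-i-k+l+e$ is incoherent, a contradiction.
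\end{proof}

\section{Projective Rigidity}

In this section the dimension is called $d$, the matrix $B$ is Gaussian, and $3\le d\le\log^2N$. Put
\[
h=3/2\quad\text{if }d=3,\qquad h=(d+1)/2\quad\text{if }d\ge4 .
\]
Both $x\lesssim y$ and $x=O(y)$ mean $|x|\le d^Cy$ with $C$ absolute; note that $d^C=N^{o(1)}$. ``Nearly all'' allows an exceptional fraction $O(N^{-\gamma})$, and ``w.h.p.'' allows an exceptional probability $O(N^{-\gamma})$. The absolute constant $\gamma>0$ may change between uses. We assume that $N$ is large.

\begin{theorem}\label{thm:rigid}
There is an absolute $\kappa>0$ such that, for $3\le d\le\log^2N$ and Gaussian $B$, the following holds w.h.p. For every $A$ with $(A,B)$ admissible, there is a matrix $T$ with $\det T>0$ and
\[
|\widehat{Ta_j}-\hat b_j|\le N^{-h-\kappa/2}\qquad\text{for all }j.
\]
\end{theorem}

\subsection{Two geometric lemmas}

All spheres carry their uniform probability measures. The Radon transform $Rf(b)=\int_{u\perp b}f(u)$ is compact and self-adjoint on $L^2(S^{d-1})$. It annihilates odd functions and has norm $1/(d-1)$ on functions of mean zero. The kernel of $R^2$ is $\beta_d/\sin\angle(u,u')$, where $0<\beta_d\lesssim1$.

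\begin{lemma}\label{lem:ftpg}
Let $a:\R\mathrm P^2\to\R\mathrm P^2$ be measurable, with values not almost everywhere in one line. Suppose that, on almost every line, the values of $a$ lie almost everywhere in a line. Then $a$ agrees almost everywhere with a projective transformation.
\end{lemma}

\begin{proof}
For bounded $f,g$, the function $R(Rf\cdot Rg)$ is continuous. Indeed, its value at a fixed point is continuous under bounded convergence in measure of $f$ and $g$, and rotations act continuously in measure.

\emph{Step 1: preimages of points are null.} Suppose that $Z_0=a^{-1}(p)$ has positive measure. Off $Z_0$, the line joining $p$ to $a(b)$ is not essentially constant. Splitting the pencil at $p$ into two parts therefore splits the complement of $Z_0$ into sets $Z_1,Z_2$ of positive measure. The functions $f_i=R1_{Z_i}$ satisfy $f_0f_1f_2=0$ almost everywhere.

For $\{i,j,k\}=\{0,1,2\}$, the continuous function $g_i=R(f_jf_k)$ vanishes almost everywhere on $Z_i$. It is positive almost everywhere on $Z_j$: almost every line through almost every point of $Z_j$ has $f_j>0$, and a positive measure of lines through any point have $f_k>0$. Thus the open set $O_i=\{g_jg_k>0\}$ equals $Z_i$ up to a null set. No line meets all three $O_i$, since nearby lines would do so too.

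Take a line meeting $O_0$ and $O_1$. Nearby lines sweep out a connected open set $U$ missing $O_2$. No line through a point $q\in O_2$ meets both $O_0$ and $O_1$. So on $U$, the indicator $1_{O_0}$ is almost everywhere a function of the line through $q$. Using two such pencils as local coordinates shows that it is essentially constant locally, hence on $U$. This is a contradiction.

\emph{Step 2: preimages of lines are null.} Let $Z$ be the preimage of a line. By Step~1, almost every line meeting $Z$ in positive length lies essentially in $Z$. So $\int R1_Z\,R1_{Z^c}=0$. The kernel of $R^2$ is positive and $Z^c$ is not null, so $Z$ is null.

\emph{Step 3: continuity.} Put $G=\hat a\hat a^T$ and $\Phi=R(\adj RG)$. The matrix function $\Phi$ is continuous and positive semidefinite. Since $RG$ is singular almost everywhere, $\int\tr(\Phi G)=0$. Thus $\Phi a=0$ almost everywhere, and $\Phi$ is singular everywhere.

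Suppose that $\Phi(b_0)$ has rank at most one. On almost every line through $b_0$, either $a$ is essentially constant or its values lie in one fixed line. By Step~2 the second case is negligible. So $a$ is a function of the line through $b_0$. Restricting to a generic other line shows that essentially all its values are collinear, a contradiction. Hence $\ker\Phi$ is a continuous version of $a$, and this version preserves collinearity.

\emph{Step 4: injectivity.} Suppose that $a(b)=a(b')=p$ with $b\ne b'$. Where $a(x)\ne p$, the line joining $p$ to $a(x)$ is constant along lines through $b$ and along lines through $b'$. It is then constant on an open set, contradicting Step~2. So $a$ is injective, and it is bijective by invariance of domain. The fundamental theorem of projective geometry finishes the proof.
\end{proof}

The next lemma is the linearized statement. Let $P_x$ be the projection onto $x^\perp$. For a tangent vector field $V$ on $S^{d-1}$, put
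\[
\dev_V(u)=\min_{W\in\R^d}\int_{x\perp u}\bigl(u\cdot V(x)+W\cdot x\bigr)^2 .
\]

\begin{lemma}\label{lem:linear}
For every square-integrable tangent field $V$ there is a matrix $\Lambda$ with $\|\Lambda\|\lesssim\|V\|_2$ and $\int|V(x)-P_x\Lambda x|^2\le3d\int\dev_V$.
\end{lemma}

\begin{proof}
Put $\mathcal RV(u)=(d-1)\int_{x\perp u}(u\cdot V(x))\,x$. Least squares gives
\[
(d-1)\int\dev_V=\|V\|_2^2-\|\mathcal RV\|_2^2 .
\]
The operator $\mathcal R$ commutes with the orthogonal group. The complexified tangent fields split into pairwise inequivalent irreducible representations of this group, the vector spherical harmonics (see \cite{Fol}). With $z=\mathbf e_1+i\mathbf e_2$ and $k\ge1$, these are generated by
\[
\nabla_{S^{d-1}}(z\cdot x)^k
\qquad\text{and}\qquad
(z\cdot x)^{k-1}\bigl((z\cdot x)\mathbf e_3-x_3z\bigr).
\]
By Schur's lemma, $\mathcal R$ is a scalar on each. Evaluating at $u=\mathbf e_1$ shows that these scalars have moduli
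\[
(d-1)\Bigl|\int_{x\perp\mathbf e_1}x_2^k\Bigr|
\qquad\text{and}\qquad
(d-1)\Bigl|\int_{x\perp\mathbf e_1}x_2^{k-1}x_3^2\Bigr| .
\]
The first equals $1$ for $k=2$, and the second equals $1$ for $k=1$. All others are at most $3/(d+1)\le3/4$. The two exceptional spaces together consist of the fields $P_x\Lambda x$ with $\tr\Lambda=0$. Such a field has squared norm at least $\|\Lambda\|^2/(d+2)$. Take the orthogonal projection of $V$ onto these fields.
\end{proof}

\subsection{Hyperplanes spanned by a batch}

Let $J$ be an oriented set of $d-1$ units, and let $-J$ be the same set with the opposite orientation. Let $u_J$ and $\xi_J$ be the unit vectors for which $u_J\cdot y$ has the sign of $\det(b_J,y)$ and $\xi_J\cdot y$ has the sign of $\det(a_J,y)$. Both are odd in $J$.

W.h.p.\ all $|b_j|\le2\log N$, and we work on this event. A \emph{$t$-crowd} is a triple $(J,e,l)$, with distinct $e,l\notin J$, such that $|u_J\cdot b_e|$ and $|u_J\cdot b_l|$ are at most $4t\log N$. These inner products are independent standard normal variables, so
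\begin{equation}\label{eq:crowd}
\E\,\#\{t\text{-crowds}\}\le N^{d+1+o(1)}t^2 .
\end{equation}
If $|u_J\cdot\hat b_e|\le2t$ and no $(J,e,l)$ is a $t$-crowd, then $u_J$ exposes $J+e$. In that case $\xi_J\cdot a_e$ and $u_J\cdot b_e$ have the same sign for every admissible $A$.

The \emph{$t$-band} of a unit vector $u$ is $\{b\in S^{d-1}:t\le u\cdot b\le2t\}$. For $t\le1/N$, its measure $p_t$ satisfies $t\lesssim p_t\lesssim t$. Let $K_{t,t'}(u,u')$ be the measure of the intersection of the $t$-band of $u$ with the $t'$-band of $u'$, divided by $p_tp_{t'}$. Zero subscripts denote limits.

Put $\theta=\angle(u,u')$. For uniform $b$, the pair $(u\cdot b,u'\cdot b)$ has density
$\frac{d-2}{2\pi\sin\theta}(1-|y|^2)^{(d-4)/2}$,
where $y$ is the projection of $b$ onto the span of $u,u'$. Hence, for $0\le t'\le t\le1/N$,
\begin{equation}\label{eq:kernel}
K_{t,t'}\lesssim\min\Bigl(\frac1t,\frac1{\sin\theta}\Bigr),
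\qquad
K_{t,t'}=\frac{\beta_d}{\sin\theta}\Bigl(1+O\Bigl(\frac{t^2}{\sin^2\theta}\Bigr)\Bigr)\ \text{ if }\sin\theta\ge8t .
\end{equation}
Suppose that $J,J'$ share $s\le d-2$ units. Given those rows, $u_J$ and $u_{J'}$ are independent and uniform on a sphere of dimension $d-s-1$. By \eqref{eq:kernel} and rotation invariance, for any fixed unit vector $b$,
\begin{equation}\label{eq:pair}
\mathbb P\bigl(u_J\cdot b\in[t,2t],\ u_{J'}\cdot b\in[t,2t]\bigr)\lesssim p_t^2\log(1/t).
\end{equation}

Fix the scales
\[
M=\lceil N^{0.95}\rceil,\quad \delta=N^{-1/2},\quad \eta=N^{-0.01},\quad \tau=N^{-h-0.2},\quad \tau'=N^{-h-0.15}.
\]
A \emph{batch} is a set of $M$ units. Given a batch, $\E_J$ denotes the average over its oriented $(d-1)$-subsets $J$ and over a uniform point $v_J$ in the cap of radius $\delta$ about $u_J$. For a function $g$ of $J$, define functions $\bar g$ and $S_tg$ on the sphere by
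\[
\int\bar g\,\varphi=\E_J\,g(J)\varphi(v_J)\quad\text{for all }\varphi,
\qquad
S_tg(b)=p_t^{-1}\E_J\,g(J)1_{\{t\le u_J\cdot b\le2t\}} .
\]
These operations act entrywise on vectors and matrices. A \emph{partner} of $b\in S^{d-1}$ is a vector $a\ne0$ such that $\xi_J\cdot a>0$ for every $J$ in the batch with $0<u_J\cdot b\le2\tau'$.

\begin{lemma}\label{lem:batch}
A fixed batch is w.h.p.\ \emph{good}, in the following sense.
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item $\|\bar1-1\|_2\le\eta$, and $\|S_tg-R\bar g\|_2\le\eta$ for all $g$ with $|g|\le1$ and $t\in\{\tau,\tau'\}$.
\item For every admissible $A$, the directions without a partner have measure at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $v$, the random variable $\bar1(v)$ has mean $1$. Disjoint pairs $J,J'$ contribute nothing to its variance. At most a fraction $(d^2/M)^s$ of pairs share $s\ge1$ units. Each contributes at most the ratio of the measures of $\delta$-caps in $S^{d-s-1}$ and $S^{d-1}$, up to a factor $2$, and this ratio is $O(\delta^{-s})$. So the variance is $O(1/(M\delta))$.

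Expanding the square gives, for all $g$ with $|g|\le1$ at once,
\[
\|S_tg-R\bar g\|_2^2\le\E_J\E_{J'}\bigl|K_{t,t}(u_J,u_{J'})-2K_{t,0}(u_J,v_{J'})+K_{0,0}(v_J,v_{J'})\bigr| .
\]
Let $\theta=\angle(u_J,u_{J'})$. If $\sin\theta\ge\delta^{1/3}$, the integrand is $O(\delta^{1/3})$ by \eqref{eq:kernel}. In every case its average over the caps is $O(\min(1/t,1/\sin\theta))$. Take the expectation over $B$, separating the pairs that share at most $d-3$, exactly $d-2$, and exactly $d-1$ units. The result is
\[
\lesssim\ \delta^{1/3}+\frac{\log(1/t)}M+\frac1{t\binom M{d-1}}\ \lesssim\ N^{-0.12},
\]
because $\binom M{d-1}\ge N^{0.94(d-1)}$. Markov's inequality proves (G1).

For (G2), condition on the rows of the batch. The set $U(A)$ of directions with a partner is determined by the oriented matroid of the $\xi_J$, that is, by the signs of their $d\times d$ determinants. These are the signs of at most $M^{d^2}$ polynomials of degree at most $d^2$ in $dM$ entries of $A$. By Warren's bound, $m\ge r$ polynomials of degree at most $k$ in $r$ variables have at most $(8ekm/r)^r$ sign patterns \cite{Wa,Al}. So there are at most $\exp(N^{0.96})$ possible sets $U(A)$.

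By the Chernoff bound, a fixed set of measure below $1-\eta$ misses more than $N^{0.9}$ of the directions $\hat b_e$ outside the batch, except with probability $\exp(-N^{0.98})$. On the other hand, \eqref{eq:crowd} shows that w.h.p.\ at most $N^{0.9}$ units occur in $\tau'$-crowds. For every other unit $e$ outside the batch, $a_e$ is a partner of $\hat b_e$. A union bound proves (G2).
\end{proof}

\subsection{Rigidity within a good batch}

This subsection is deterministic. Fix a good batch and an admissible $A$. A \emph{change of coordinates} $T\in GL_d(\R)$ replaces the $a_j$ and all partners by their images under $T$, and replaces $\xi_J$ by the unit vector along $(T^{-1})^T\xi_J$. It preserves (G2). Let $f(\eps)$ be the fraction of $J$ with $\angle(\xi_J,u_J)>\eps$ in the current coordinates.

The following lemma turns one-sided constraints into approximate equations.

\begin{lemma}\label{lem:transfer}
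Let $z_J$ and $y(b)$ lie in the unit ball of $\R^m$, where $m\le2d$ and $z_{-J}=-z_J$. Suppose that, for $b$ outside a set of measure $\zeta$, we have $z_J\cdot y(b)\ge-\zeta$ whenever $u_J\cdot b\in[\tau,2\tau]$. Then
\[
\E_J\int_{b\perp v_J}(z_J\cdot y(b))^2\lesssim\zeta+\eta .
\]
\end{lemma}

\begin{proof}
If $-\zeta\le x$ and $|x|\le1$, then $x^2\le x+2\zeta$. By (G1), the exceptional $b$ contribute $O(\zeta+\eta)$, so
\[
\int y^TS_\tau(zz^T)\,y\le\int y\cdot S_\tau z+O(\zeta+\eta).
\]
Since $\bar z$ is odd, $R\bar z=0$, and the integral on the right is $O(\eta)$. The left side differs by $O(\eta)$ from $\int y^TR(\overline{zz^T})\,y$, which is the quantity in the statement.
\end{proof}

\begin{lemma}[Coarse rigidity]\label{lem:coarse}
Let $d=3$ and fix $\eps_0>0$. If $N\ge N_0(\eps_0)$, then $f(\eps_0)\le\eps_0$ in suitable coordinates.
\end{lemma}

\begin{proof}
Suppose that there are counterexamples with $N\to\infty$. The nonempty sets of partners form finitely many open cones. Choose a uniformly random unit vector in each, and let $a(b)$ be the resulting partner of $b$. If $b$ has no partner, let $a(b)$ be uniform on the sphere.

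For uniform $b$, the law of $a(b)$ has bounded density. So $\E\log|Ta|\ge\log\|T\|-\text{const}$, and this function attains a minimum on $SL_3(\R)$. Change coordinates by a minimizer. Its first-order condition says that $\int G_N=\frac13\mathrm{Id}$, where $G_N(b)$ is the mean of $\hat a(b)\hat a(b)^T$.

Put $H_N=\overline{\xi\xi^T}$. Lemma~\ref{lem:transfer}, with $z_J=\xi_J$ and $y=\hat a$, gives $\int\tr(G_N\,RH_N)\to0$. Pass to weak $L^2$ limits $G,H$, and replace $G$ by its even part. Both are positive semidefinite with trace one. Since $R$ is compact, $\int\tr(G\,RH)=0$. Thus $H(u)G(b)=0$ for almost every orthogonal pair $(u,b)$.

Choose a measurable nonzero $a_\infty(b)$ in the range of $G(b)$, as a function on $\R\mathrm P^2$, with essential span of maximal dimension. This span is $\R^3$. Otherwise, as $\int G=\frac13\mathrm{Id}$, we could enlarge it by redefining $a_\infty$ on a small set. On almost every line $u^\perp$, the values of $a_\infty$ lie in the proper subspace $\ker H(u)$. By Lemma~\ref{lem:ftpg}, $a_\infty$ is induced by a matrix $T_0$.

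It follows that $H(u)$ is the projection onto the line of $(T_0^{-1})^Tu$. Since $\int\tr(H_NH)\to1$, the average angle between $\xi_J$ and $(T_0^{-1})^Tu_J$ tends to zero. After the change of coordinates $T_0^{-1}$ we get $f(\eps_0)\to0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:pin}
Let $\eps\ge\tau$. Outside a set of measure $O(f(\eps)^{3/2}+\eta)$, each direction $b$ has a partner, and all its partners satisfy $\angle(a,b)\lesssim\eps$.
\end{lemma}

\begin{proof}
Write $f=f(\eps)$ and $S=S_\tau$. Let $\chi_J$ be the indicator of $\angle(\xi_J,u_J)\le\eps$, and put $s_J=\sgn(\xi_J\cdot u_J)$. Both are even in $J$.

By (G1), $\overline{1-\chi}$ is within $\eta$ in $L^2$ of a function $0\le\varphi\le1$ with mean at most $f$. Splitting the kernel of $R^2$ at $\sin\theta=\sqrt f$ gives $\|R\varphi\|_2^2\lesssim f^{3/2}$. Hence $\|S(1-\chi)\|_2^2\lesssim f^{3/2}+\eta$. Also by (G1), the functions $S1$, $S(uu^T)$ and $S(\chi su)$ are within $O(\eta)$ in $L^2$ of $1$, $P_b/(d-1)$ and $0$, respectively.

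Let $a=\alpha b+w$ be a unit partner, with $0\ne w\perp b$. If $\chi_J=1$ and $u_J\cdot b\in[\tau,2\tau]$, then $s_Ju_J\cdot w\ge-3\eps$. This gives
$|w|(u_J\cdot\hat w)^2\le|u_J\cdot w|\le s_Ju_J\cdot w+6\eps$.
Averaging, we obtain
\[
|w|\Bigl(\hat w^TS(uu^T)\hat w-S(1-\chi)-|S(\chi su)|\Bigr)\le6\eps\,S1 .
\]
By Chebyshev's inequality, outside a set of the stated measure the bracket is at least $1/(2d)$ and $S1\le2$. Together with (G2), this proves the lemma.
\end{proof}

\begin{lemma}[Halving the error]\label{lem:halve}
There is $K$, with $1\le K\lesssim1$, such that for $\tau\le\eps\le1/K$ some change of coordinates gives
\[
f_{\mathrm{new}}(\eps/2)\le K\zeta,\qquad\text{where }\zeta=f(\eps)^{3/2}+\eta+\eps+\tau/\eps .
\]
\end{lemma}

\begin{proof}
Outside the exceptional set of Lemma~\ref{lem:pin}, choose a partner $\pm(b+\eps V(b))$ with $V(b)\perp b$ and $|V|\le L$, where $1\le L\lesssim1$. Put $V=0$ elsewhere. Write each $\xi_J$ as a positive multiple of
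\[
r_Ju_J+\eps W_J,\qquad W_J\perp u_J,\qquad r_J^2+|W_J|^2=1 .
\]
For $u_J\cdot b\in[\tau,2\tau]$, the partner inequality gives
\[
\pm\bigl(r_Ju_J\cdot V(b)+W_J\cdot b\bigr)\ge-2\tau/\eps-L\eps,
\]
with a sign depending only on $b$. Apply Lemma~\ref{lem:transfer} with $z_J=(r_Ju_J,W_J)$ and $y=\pm(V(b),b)/(L+1)$. Replacing $u_J$ by $v_J$ costs $O(\delta)$, so
\begin{equation}\label{eq:lin}
\E_J\int_{b\perp v_J}\bigl(r_Jv_J\cdot V(b)+W_J\cdot b\bigr)^2\lesssim\zeta .
\end{equation}
If $|r_J|\le r_0:=1/(4L\sqrt d)$, the inner integral is at least $1/(16d)$. Such $J$ therefore form a fraction $O(\zeta)$. For the other $J$, the inner integral is at least $r_0^2\dev_V(v_J)$. Since $\dev_V\le L^2$, (G1) gives $\int\dev_V\lesssim\zeta$.

Take $\Lambda$ from Lemma~\ref{lem:linear}, so that $\|\Lambda\|\lesssim1$. By (G1) again, we may replace $V(b)$ by $P_b\Lambda b$ in \eqref{eq:lin}. This yields
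\[
\E_J\bigl|P_{u_J}(W_J+r_J\Lambda^Tu_J)\bigr|^2\lesssim\zeta .
\]
Change coordinates by $(\mathrm{Id}+\eps\Lambda)^{-1}$. The new normal is a multiple of
\[
r_Ju_J+\eps(W_J+r_J\Lambda^Tu_J)+O(\eps^2).
\]
Let $K$ be a large enough power of $d$. Then this normal makes an angle at most $\eps/2$ with $u_J$ whenever $|r_J|>r_0$ and $|P_{u_J}(W_J+r_J\Lambda^Tu_J)|\le r_0/4$. Markov's inequality finishes the proof.
\end{proof}

\begin{proposition}\label{prop:batch}
Put $\eps_0=(4K)^{-4}$, and suppose that $f(\eps_0)\le\eps_0$ in some coordinates. Then, in suitable coordinates, $|\xi_J-u_J|\le N^{-h-0.18}$ for nearly all $J$ in the batch.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:halve} with $\eps_i=2^{-i}\eps_0$ as long as $\eps_i>\tau N^{0.02}$. By induction, the successive exceptional fractions satisfy
\[
f_i\le(4K)^{-2},\qquad f_{i+1}\le f_i/4+K(\eps_i+2\eta).
\]
Hence $f_i\le4^{-i}+4K\eps_i+3K\eta$. We end with $\tau\le\eps\le N^{-h-0.18}$ and $f(\eps)\lesssim\eta$.

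It remains to control the signs $s_J=\sgn(\xi_J\cdot u_J)$. By Lemma~\ref{lem:pin}, nearly all $b$ have a unit partner $\pm b+o(\tau')$. For such $b$, all $J$ with $\chi_J=1$ and $u_J\cdot b\in[\tau',2\tau']$ have the same $s_J$. Thus $|S_{\tau'}s|\ge S_{\tau'}1-2S_{\tau'}(1-\chi)$ at these $b$, and $\|R\bar s\|_2\ge1-O(N^{-\gamma})$. With $m=\E_Js_J$, the norm bound for $R$ gives
\[
\|R\bar s\|_2^2\le m^2+\tfrac14\bigl((1+\eta)^2-m^2\bigr).
\]
So $|m|\ge1-O(N^{-\gamma})$. If $m<0$, change coordinates by $-\mathrm{Id}$.
\end{proof}

\subsection{From batches to nearly all units}

Let $s_{\min}(I)$ be the least singular value of the matrix with rows $\hat b_i$, $i\in I$. For a basis $I$,
\begin{equation}\label{eq:smin}
s_{\min}(I)\le\min_{i\in I}|u_{I-i}\cdot\hat b_i|\le\sqrt d\,s_{\min}(I).
\end{equation}
Call $I$ \emph{well conditioned} if $s_{\min}(I)\ge N^{-0.01}$. By \eqref{eq:smin}, w.h.p.\ nearly all bases are well conditioned, and we work on this event.

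Different batches use different coordinates. We compare them through the cross-ratios
\[
\frac{[X,p,r]\,[X,q,s]}{[X,p,s]\,[X,q,r]},\qquad|X|=d-2,
\]
where the brackets are determinants, formed either from $A$ or from $B$. Cross-ratios are invariant under linear maps, under rescaling individual vectors, and under contraction by part of $X$. Call a $(d+2)$-tuple of distinct units \emph{$\eps$-matched} if the quotient of its two cross-ratios is within $\eps$ of $1$.

\begin{lemma}\label{lem:frame}
Let $\eps\le N^{-0.1}$.

\textup{(a)} If all bases in a tuple are well conditioned, and some $T$ gives $\angle(Ta_j,b_j)\le\eps$ on the tuple, then the tuple is $\eps N^{0.02}$-matched.

\textup{(b)} If nearly all tuples are $\eps$-matched, then some $T$ gives $\angle(Ta_j,b_j)\le\eps N^{0.02}$ for nearly all $j$.
\end{lemma}

\begin{proof}
(a) After rescaling the vectors, corresponding determinants agree up to a factor $1+O(\eps N^{0.01})$.

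(b) By averaging, there are units, relabelled $0,\dots,d$, with two properties. First, $I=\{1,\dots,d\}$ is well conditioned. Second, for nearly all $j$, the tuples $(I-1-p;1,p,0,j)$ with $2\le p\le d$ are all $\eps$-matched. Choose $T$ taking $a_p$ to a nonzero multiple of $b_p$ for $0\le p\le d$. Write $\hat b_j=\sum_I\mu_p\hat b_p$, so that $|\mu|\le N^{0.01}$. The matching says that $Ta_j$ is a multiple of $\sum_I(1+O(\eps))\mu_p\hat b_p$.
\end{proof}

\begin{proposition}\label{prop:most}
W.h.p., for every admissible $A$ there is $T\in GL_d(\R)$ such that $|\widehat{Ta_j}-\hat b_j|\le N^{-h-0.1}$ for nearly all $j$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:batch} and Markov's inequality, w.h.p.\ nearly all batches are good. We first check that nearly all batches meet the hypothesis of Proposition~\ref{prop:batch}. For $d=3$ this follows from Lemma~\ref{lem:coarse}.

For $d\ge4$, we use the case $d=3$ of the present proposition. By Markov's inequality, w.h.p.\ it applies to nearly all contractions by $d-3$ units. Lemma~\ref{lem:frame}(a), used in these contractions, shows that nearly all $(d+2)$-tuples are $N^{-1}$-matched. By Lemma~\ref{lem:frame}(b), there are coordinates with $\angle(a_j,b_j)\le N^{-0.9}$ for nearly all $j$. Then $\angle(\xi_J,u_J)\le N^{-0.8}$ for nearly all $J$. So $f(\eps_0)\le\eps_0$ in nearly all batches.

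Now fix a batch to which Proposition~\ref{prop:batch} applies, and let $T$ give its coordinates. Let $I$ be a well-conditioned basis in it, all of whose sets $I-i$ satisfy the conclusion of that proposition. For $i\ne k$ in $I$, the vector $Ta_i$ is orthogonal to $\xi_{I-k}$. So the coefficient of $\hat b_k$ in $\widehat{Ta_i}$ is at most $N^{-h-0.17}$ in modulus. Hence $|\widehat{Ta_i}-s_i\hat b_i|\le N^{-h-0.16}$ for some sign $s_i$. Comparing $\xi_{I-i}\cdot Ta_i$ with $u_{I-i}\cdot b_i$ gives
\[
s_i=\sgn([a_I][b_I])\qquad\text{for every }i\in I .
\]
Two such bases that share a unit are therefore both coherent or both incoherent.

Average over batches. Nearly all tuples are $N^{-h-0.14}$-matched, by Lemma~\ref{lem:frame}(a). Also, for nearly all $(J,i,j)$, the bases $J+i$ and $J+j$ are both coherent or both incoherent. Lemma~\ref{lem:frame}(b) now provides a single $T$ and new signs $s_j$ with $|\widehat{Ta_j}-s_j\hat b_j|\le N^{-h-0.1}$ for nearly all $j$. For nearly all $I$ we then have $\sgn([a_I][b_I])=\sgn(\det T)\prod_Is_j$. Thus $s_i=s_j$ for nearly all pairs. Replace $T$ by $-T$ if necessary.
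\end{proof}

\subsection{Removing the exceptional units}

Fix an absolute $\kappa\in(0,0.01]$ such that Proposition~\ref{prop:most} has at most $N^{1-10\kappa}$ exceptions. Put
\[
t_1=N^{-h-2\kappa},\qquad t_2=N^{-h-\kappa},\qquad \mu=N^{1/2-3\kappa},\qquad D=N^{1/2-4\kappa}.
\]
Let $t\in\{t_1,t_2\}$. For each unit $e$ and oriented $J\not\ni e$, toss an independent auxiliary coin. Choose its success probability so that, for each $e$, the expected number of $J$ with a successful coin and $u_J\cdot\hat b_e\in[t,2t]$ is $\mu$. This is possible because $\binom{N-1}{d-1}p_t\ge\mu$. Let $\mathcal L(e)$ consist of those $J$ that meet both conditions and also have $s_{\min}(J)\ge N^{-\kappa/4}$.

\begin{lemma}\label{lem:links}
W.h.p.\ the following hold for both values of $t$.
\begin{enumerate}[label=\textup{(L\arabic*)}]
\item For every $e$, every unit vector $w\perp b_e$ and every set $Y$ of at most $D$ units, some $J\in\mathcal L(e)$ avoids $Y$ and has $u_J\cdot w\le-1/(4\sqrt d)$.
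\item For $e\ne e'$ there is a set $Q(e,e')=Q(e',e)$ of $O(1)$ units such that any $J\in\mathcal L(e)$ and $J'\in\mathcal L(e')$ that both avoid it are disjoint or satisfy $J'=\pm J$.
\item For every $e$ there is a set $Q(e)$ of $O(1)$ units that meets each $J\in\mathcal L(e)$ for which some $(J,e,l)$ is a $t$-crowd.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Suen's inequality in Janson's form \cite[Theorem 3]{Ja}. Consider events with a dependency graph, so that disjoint subfamilies joined by no edge are independent. Let $m$ be the sum of their probabilities. Let $\Delta$ be the sum, over edges, of the probability that both events occur. Let $m'$ be the largest total probability of the neighbours of one event. Then the probability that none occurs is at most
\[
\exp\bigl(-\min\{m^2/(8\Delta),\ m/(6m'),\ m/2\}\bigr).
\]

Fix $b_e$, $w$ and $Y$. For $J$ avoiding $Y$, consider the event that $J\in\mathcal L(e)$ and $u_J\cdot w\le-1/(2\sqrt d)$. Join two events when their sets intersect. The vector $u_J$ is uniform and independent of $s_{\min}(J)$, so $m$ is at least a constant multiple of $\mu$. A fraction $O(1/N)$ of pairs intersect, and $J,-J$ cannot both occur. So $m'\le1$, and \eqref{eq:pair} gives $\Delta\le\mu^2N^{-1+o(1)}\le1$. The failure probability is thus exponentially small in $\mu$. There are $\exp(O(D\log N))=e^{o(\mu)}$ choices of $e$, $Y$, and $w$ in a net of mesh $1/(4\sqrt d)$. This proves (L1).

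For the rest we use a simple fact. Let events be attached to sets of at most $2d$ units. Suppose that events with pairwise disjoint sets are independent, and that the probabilities sum to at most $N^{-\kappa}$. Then $k$ events with disjoint sets occur with probability at most $N^{-\kappa k}$. Taking a maximal disjoint family shows that, with probability at least $1-N^{-3}$, some $O(1)$ units meet the set of every event that occurs.

For (L2), condition on $b_e,b_{e'}$. Consider intersecting $J'\ne\pm J$ that avoid $e,e'$. Condition further on their shared rows and apply Cauchy--Schwarz. This shows that the bound \eqref{eq:pair} also holds with $\hat b_e$ in its first condition and $\hat b_{e'}$ in its second. So the expected number of such pairs in $\mathcal L(e)\times\mathcal L(e')$ is at most $\mu^2N^{-1+o(1)}\le N^{-\kappa}$. Apply the fact to the sets $J\cup J'$, and add $e,e'$ to the resulting set.

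For $d\ge4$, there are w.h.p.\ no $t$-crowds by \eqref{eq:crowd}, so (L3) holds. Let $d=3$. Given $b_e$, the expected number of crowds $(J,e,l)$ with $J\in\mathcal L(e)$ is at most $N^{3+o(1)}t^2\le N^{-\kappa}$. So a set $Q'$ of $O(1)$ units meets all the sets $J+l$.

W.h.p.\ every $b_l$ has distance at least $r=N^{-1-\kappa/2}$ from every other line $\R b_e$. Given such a pair of rows, the expected number of $J\in\mathcal L(e)$ forming a crowd with $e,l$ is at most $N^{2+o(1)}t^2/r\le N^{-\kappa}$. So $O(1)$ units meet all these $J$. Add these units to $Q'$, for each $l\in Q'$, to obtain $Q(e)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Take $T$ from Proposition~\ref{prop:most}, with exceptional set $Y_0$, and put $s=\sgn\det T$. For each $e$, write $s\widehat{Ta_e}=\alpha\hat b_e+w$ with $w\perp b_e$.

Suppose that $J\in\mathcal L(e)$ avoids $Q(e)$, that $u_J\cdot w\le-|w|/(4\sqrt d)$, and that $|\widehat{Ta_j}-\hat b_j|\le tN^{-\kappa/2}$ for all $j\in J$. The oriented unit normal of the $Ta_j$, $j\in J$, is then $u_J+o(t)$. The basis $J+e$ is exposed, hence coherent, so
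\[
0<\alpha\,u_J\cdot\hat b_e-\frac{|w|}{4\sqrt d}+o(t).
\]
Since $u_J\cdot\hat b_e\in[t,2t]$, this forces first $|w|\lesssim t$ and then $\alpha>0$. Therefore
\begin{equation}\label{eq:pinned}
|s\widehat{Ta_e}-\hat b_e|\lesssim t .
\end{equation}

First take $t=t_1$. Let $Y_1$ be the set of $e$ with $|s\widehat{Ta_e}-\hat b_e|>t_1N^{\kappa/2}$. Suppose that it contains $z=\lceil DN^{-\kappa}\rceil$ units. For each such $e$, let $Q_e$ be the union of $Q(e)$ and the sets $Q(e,e')$ for the other $z-1$ units $e'$. Then $|Q_e|\le D/2$.

Let $V_e$ be the union of the $J\in\mathcal L(e)$ that avoid $Q_e$. If $J\in\mathcal L(e)$ and $\pm J\in\mathcal L(e')$, then $(J,e,e')$ is a crowd. So the sets $V_e$ are pairwise disjoint, by (L2) and (L3). Each contains more than $D/2$ units of $Y_0$. Otherwise (L1), with $Y=Q_e\cup(V_e\cap Y_0)$, would give \eqref{eq:pinned}. Thus $|Y_0|\ge N^{1-9\kappa}/2$, a contradiction.

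Hence $|Y_1|<z$. Some unit lies outside both $Y_0$ and $Y_1$, so $s=1$. Now take $t=t_2$, and note that $t_2N^{-\kappa/2}=t_1N^{\kappa/2}$. For every $e$, (L1) with $Y=Y_1\cup Q(e)$ gives \eqref{eq:pinned}. This proves the theorem.
\end{proof}

\section{Verification at Arbitrary Width}

We now prove Theorem~\ref{thm:main}. From here on, $O(\cdot)$ has its usual meaning. By Lemmas~\ref{lem:adm} and \ref{lem:inj}, it suffices to show that w.h.p.\ every admissible $A$ has the following property:
\begin{itemize}[leftmargin=2em]
\item if $n\ge4$, all bases are coherent;
\item if $n=3$, all bases containing some fixed unit are coherent.
\end{itemize}
We may assume that $N$ is large. Put $k=N-n$.

\subsection{The case $n\le\log^2N$}

Apply Theorem~\ref{thm:rigid} with $d=n$. A basis with $s_{\min}(I)>\sqrt d\,N^{-h-\kappa/2}$ is coherent, since the perturbation cannot change the sign of its determinant. For any other basis, \eqref{eq:smin} gives $i\in I$ with $|u_{I-i}\cdot\hat b_i|\le t$, where $t=dN^{-h-\kappa/2}$. Such a basis is exposed, hence coherent, unless some $(I-i,i,l)$ is a $t$-crowd.

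By \eqref{eq:crowd}, the expected number of $t$-crowds is at most $N^{d+1-2h-\kappa+o(1)}$. If $d\ge4$, there are w.h.p.\ none. If $d=3$, there are w.h.p.\ $o(N)$, so some unit occurs in none. Every basis containing that unit is coherent.

\subsection{The case $k\le N^{1/3}$}

W.h.p.\ $|b_j|^2\ge n/2$ and $|b_i\cdot b_j|\le n^{0.6}$ for all $i\ne j$. If $k\ge1$, put $x=\sum_{l\notin I}b_l$ for a given basis $I$. Then $|b_i\cdot x|<n/4<|b_l\cdot x|$ for $i\in I$ and $l\notin I$. So every basis is exposed, hence coherent. The case $k=0$ is immediate.

\subsection{The remaining case}

Here $k>N^{1/3}$ and $n>\log^2N$. Put $d=\lfloor\log^2k\rfloor\ge4$. For $d\le r\le n$, consider the contraction by the last $n-r$ units. It has dimension $r$ and $k+r$ Gaussian rows. By the first case, w.h.p.\ all its bases are coherent when $r=d$.

Independent standard Gaussian vectors $b,b'\in\R^r$ satisfy
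\[
\mathbb P\bigl(|b\cdot b'|\ge|b|^2\bigr)\le2\,\E e^{-|b|^2/2}=2^{1-r/2}.
\]
So the convex hull hypothesis of Lemma~\ref{lem:lift} holds for all $r>d$, except with probability
$\sum_{r>d}(k+r)^22^{1-r/2}=O(1/k)$.
The hypothesis on ties holds almost surely. Coherence of all bases in dimension $r-1$ means that, in dimension $r$, all bases containing the next contracted unit are coherent. Lemma~\ref{lem:lift} therefore takes us from $r=d$ up to $r=n$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Failure in the Plane and for Degenerate Output Weights}

\begin{lemma}\label{lem:dom}
Let $A,B$ be in general position, and let $I_0$ be a coherent basis. Suppose that for each incoherent $I$ there is $l\in I_0\setminus I$ with $b_l=\sum_I\mu_ib_i$ and $\sum|\mu_i|<1$. Multiply each $a_j$ with $j\notin I_0$ by $e^{-\Gamma}$, and take $c=0$. For large $\Gamma$, the resulting network has positive Jacobian determinant everywhere.
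\end{lemma}

\begin{proof}
Put $\omega_j=|b_j\cdot x|+\Gamma1_{j\notin I_0}$. The term of $I$ in \eqref{eq:CB} has modulus comparable to $\exp(-\sum_I\omega_i)$, uniformly in $x$ and $\Gamma$. If $I$ is incoherent, then $\max_I\omega_i\ge\Gamma$ and $\omega_l\le\vartheta\max_I\omega_i$ for a fixed $\vartheta<1$. Exchanging the maximizing unit for $l$ enlarges the term by at least a constant times $e^{(1-\vartheta)\Gamma}$. For large $\Gamma$, the term of largest modulus is therefore positive and outweighs all negative terms together.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
\emph{A stable example.} Let $a_k=b_k=\mathbf e_k$ for $k\in I_0=\{1,\dots,n\}$. Take $0<\lambda_3<\dots<\lambda_n<\lambda$ with $\lambda$ small in terms of $n$, and put
\[
\begin{aligned}
b_{n+1}&=(3,-1,\lambda\lambda_3,\dots,\lambda\lambda_n),&\quad a_{n+1}&=(-2,-1,\lambda\lambda_3,\dots,\lambda\lambda_n),\\
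b_{n+2}&=(-1,3,\lambda,\dots,\lambda),&\quad a_{n+2}&=(-1,-2,\lambda,\dots,\lambda).
\end{aligned}
\]
Compare the entries and the $2\times2$ minors of these two $2\times n$ arrays. All are nonzero, and the incoherent bases are exactly
\[
I_0-1+(n+1),\qquad I_0-2+(n+2),\qquad I_0-1-k+(n+1)+(n+2)\quad(k\ge3).
\]
In these bases, $b_1$, $b_2$ and $b_1$ respectively have coefficients of total modulus $2/3+O(n\lambda)$. For the last type, use $b_{n+1}-\lambda_kb_{n+2}$. So Lemma~\ref{lem:dom} applies. Let $F_\Gamma$ be the rescaled network, and let $v$ be the sum of its output weights.

For $y\in\R^n$, define $x$ by $x_k=\Gamma+y_k$ for $k\ne2$ and $b_{n+1}\cdot x=y_2$. Then $x_2\ge3\Gamma-O(1)$ for bounded $y$, and $b_{n+2}\cdot x\to+\infty$ as $\Gamma\to\infty$. Hence, locally uniformly in $y$,
\[
e^\Gamma\bigl(v-F_\Gamma(x)\bigr)\longrightarrow\sum_{k\ne2}e^{-y_k}\mathbf e_k+\sigma(-y_2)\,a_{n+1}.
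\]
Exchanging the roles of $1,2$ and of $n+1,n+2$ gives a second family of inputs, with limit $\sum_{k\ne1}e^{-y_k}\mathbf e_k+\sigma(-y_1)a_{n+2}$. Both limits are diffeomorphisms onto open sets containing $p=(-\frac12,-\frac12,1,\dots,1)$. By stability of the Brouwer degree, $v-e^{-\Gamma}p$ has a preimage in each family, with $y$ bounded, when $\Gamma$ is large. The first has $x_2>x_1$ and the second has $x_1>x_2$. So $F_\Gamma$ is not injective.

The argument survives small perturbations of $B$, after a change of input coordinates that restores the first $n$ rows. With probability tending to one, a Gaussian matrix has $n+2$ rows in the resulting open set. Giving the other units output weight zero proves the first assertion.

\emph{General position for $n=2$.} Add any number of units $a_j=b_j=(p,q)$, with $p,q\ge1$ and distinct ratios $p/q\in[\frac23,\frac32]$. General position is preserved. A new incoherent basis must be $\{j,3\}$ or $\{j,4\}$. We have $b_1=(qb_3+b_j)/(3q+p)$, with coefficient sum at most $2/3$, and symmetrically for $b_2$. So Lemma~\ref{lem:dom} still applies. Also $b_j\cdot x\to+\infty$ in both families of inputs, so the limits above are unchanged. All this is uniform under small perturbations of $b_3,b_4$. Negating a pair $(a_j,b_j)$ changes the network only by a constant.

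It remains to find this configuration in a Gaussian matrix. Take oriented orthonormal coordinates $(X,Y)$ for the rows, and make the linear change $p=(NY+X)/2$, $q=(NY-X)/2$. The region $\Omega=\{N|Y|\le10(1+|X|)\}$ has Gaussian measure asymptotic to a constant times $1/N$. Up to sign, every row outside $\Omega$ has $p,q\ge5$ and $p/q\in[\frac9{11},\frac{11}9]$.

It therefore suffices that $\Omega$ contain exactly four rows, one in each of four fixed small discs about $(p,q)=(1,0)$, $(0,1)$, $(3,-1)$, $(-1,3)$. By the Poisson limit, the probability of this event tends to a positive constant. For $m$ fixed distinct choices of the $X$-axis, the regions overlap in measure $o(1/N)$, so the events are asymptotically independent. Let $N\to\infty$ and then $m\to\infty$.
\end{proof}

\section{Conclusion and Outlook}

For Gaussian input weights and output weights in general position, the probability that the NJC holds tends to one as $N\to\infty$, uniformly in $3\le n\le N$. For $n=2$ it tends to zero. The proof explains the role of the dimension: collinearity determines the projective structure of a plane, but carries no information on a line.

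Two questions remain. We do not know whether Theorem~\ref{thm:main}(b) holds for $n=3$. We also do not know whether randomness can be replaced by the deterministic convex hull condition of Lemma~\ref{lem:lift}. That condition holds for all pairwise nonparallel input weights of equal length.

\appendix
\section{Supplementary Remarks}

\begin{remark}[Tied weights]
If each $a_j$ is a positive multiple of $b_j$, then $F$ is the gradient of a convex function. Let $B$ be Gaussian and $3\le n\le\log^2N$. Lemma~\ref{lem:adm} and Theorem~\ref{thm:rigid} show that, w.h.p., every positive-Jacobian network with $A$ in general position has output directions within $N^{-3/2}$ of this form, after a linear change of the output.
\end{remark}

\begin{remark}[Constants]
Lemma~\ref{lem:coarse} uses compactness, so the proof gives no numerical value for the constant $C$ in Theorem~\ref{thm:main}. The theorem is informative only for large $N$.
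\end{remark}

\begin{remark}[Other activations]
The proof of Theorem~\ref{thm:main} uses three properties of $\sigma$. It is $C^1$ with positive derivative, its limits are $0$ and $1$, and $\sigma'(ts+c)/\sigma'(ts'+c')\to0$ as $t\to\infty$ whenever $|s|>|s'|$. After an affine rescaling of the range, the theorem therefore also covers $\tanh$ and the error function.
\end{remark}

\end{document}
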